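# Polynomial-Time Learning of Structured Additive Models from Autocorrelated Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Additive models whose covariates are convex combinations of disjoint sets of inputs are easy to interpret, but they are fitted by local search and mixed-integer programming, without guarantees. We give a polynomial-time learning algorithm when the response is bounded and the inputs form a stationary Gaussian AR(1) series with known covariance and known common autocorrelation $\rho\ge 1/e$. The algorithm uses one passively observed trajectory, and the regression function need not follow the model. The transfer functions are unknown polynomials of degree up to $1/\log(1/\rho)$; general ones are covered up to the one-step variation of the signal. For any number of components, time and sample size are polynomial in the number of inputs, the inverse accuracy, $1/(1-\rho)$ and the condition number $\kappa$ of the covariance. The output satisfies all the constraints. Its distance from any admissible model, both in prediction and in the nonlinear parts of the components, is at most $O(\kappa)$ times the error of that model, plus the prescribed accuracy. For the components, the order $\kappa$ is optimal even with unlimited data and time. For prediction within the model, a factor $\kappa^{1/2-c}$ is NP-hard under randomized reductions, for every fixed $c>0$.

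**Index Terms**—Additive models, projection pursuit regression, interpretability, agnostic learning, time series, approximation algorithms.

## 1 INTRODUCTION

Forecasting problems often involve hundreds of correlated measurements, recorded at short intervals. A model of such data is most useful when it tells an expert which measurements act together and how each combination affects the response. Since a simple model is rarely exactly correct, this reading should remain reliable under misspecification.

*Additive index models* (Friedman and Stuetzle, 1981; Yuan, 2011) write the regression function as $\sum_{j=1}^r f_j(v_j^Tx)$, with $x\in\mathbb R^p$ and unknown transfer functions $f_j$. To make them interpretable, Fawzi et al. (2016) required the weight vectors to be convex combinations with disjoint supports, each inside a prescribed group. They called the model SDRAM, proved identifiability, and fitted it to time series by alternating least squares with a mixed-integer program. Their work leaves open whether a good model of this form can be found efficiently, and whether its components can be trusted when the model is only approximate.

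With independent Gaussian observations, even one index with an unrestricted transfer function is hard for statistical query algorithms (Song et al., 2017; Damian et al., 2024). Efficient methods for many indices therefore restrict the transfer functions, for example to constant degree (Oko et al., 2024) or to ReLUs with positive coefficients (Diakonikolas et al., 2026). Both works assume a correct model. When the learner may choose its inputs, Liu (2025) recovers general sums of ridge functions from nearly exact evaluations. Also with queries, Diakonikolas et al. (2023) allow an arbitrary regression function and come within $\varepsilon$ of the best smooth multi-index model. Their algorithm takes time $\mathrm{poly}(p)\,r^{\mathrm{poly}(1/\varepsilon)}$ and returns a general polynomial. For Boolean functions, temporal dependence is known to be a substitute for queries (Bshouty et al., 2005; Cornacchia et al., 2026). For matrices, Charikar and Hu (2021) give constant-factor approximations under non-negativity and disjointness constraints.

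In this paper, we show that SDRAM can be learned in fully polynomial time from one Gaussian AR(1) trajectory with known parameters, scalar autocorrelation and bounded responses. No shape or signal-strength condition is imposed, and the admissible degree of the transfer functions grows with the sampling frequency. The approximation factor depends only on the condition number of the inputs. Sec. 2 states the model and the theorem, Sec. 3 presents the algorithm, and Sec. 4 gives lower bounds. Sec. 5 concludes, and the appendices contain the proofs.

## 2 MODEL FORMULATION

### 2.1 Preliminaries

We write $|v|$ for the Euclidean norm and $v|_A$ for $v$ with its entries outside $A$ set to zero. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

Let $X\sim N(0,\Sigma)$ with $\mathrm{Id}\preceq\Sigma\preceq\kappa\,\mathrm{Id}$, and put $|v|_\Sigma^2=v^T\Sigma v$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(X)$, for scalar or vector-valued functions.

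We use standard facts on Hermite expansions (Janson, 1997). Each $\phi\in L^2(X)$ is an orthogonal sum of components $\phi^{(l)}$ of degree $l$. Put $N\phi=\sum_l l\phi^{(l)}$, and let $\phi^\circ=\sum_{l\ge2}\phi^{(l)}$ be $\phi$ minus its best affine approximation. For $|v|_\Sigma=1$, let $H_l(v)$ be the normalized Hermite polynomial of degree $l$ in $v^TX$. These form an orthonormal basis of the functions of $v^TX$, and

$$\langle H_l(v),H_l(w)\rangle=(v^T\Sigma w)^l,\qquad \nabla H_l(v)=\sqrt l\,v\,H_{l-1}(v),\qquad \|\Sigma^{1/2}\nabla\phi^{(l)}\|^2=l\|\phi^{(l)}\|^2. \tag{1}$$

Thus $\|\phi\|^2/\kappa\le\|\nabla N^{-1/2}\phi\|^2\le\|\phi\|^2$ for centered $\phi$. If centered functions $\phi_j$ depend on disjoint sets of inputs, the vectors $\nabla N^{-1/2}\phi_j$ occupy disjoint coordinates. Hence

$$\sum_j\|\phi_j\|^2\le\kappa\Big\|\sum_j\phi_j\Big\|^2. \tag{2}$$

### 2.2 Structured additive index models

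We are given disjoint groups $I\subseteq\{1,\dots,p\}$ with budgets $r_I$. A *model* is a representation

$$g=\mu+\sum_j g_j,\qquad g_j(x)=f_j(v_j^Tx),$$

with square-integrable terms, whose weights satisfy the constraints of Fawzi et al. (2016):

- **(C1)** Each support $S_j=\operatorname{supp}(v_j)$ lies in a group, and group $I$ contains at most $r_I$ supports.
- **(C2)** $v_j\ge0$ and $\sum_i v_{ji}=1$.
- **(C3)** The supports are pairwise disjoint.

Let $\mathcal S_K$ be the set of models whose transfer functions are polynomials of degree at most $K$.

Linear terms can be regrouped without changing a model, so we compare components through their nonlinear parts.

**Definition 2.1 (Component distance).** *For two models, padded with any number of zero terms, let*

$$d(g,h)^2=\min_\pi\sum_j\|g_j^\circ-h_{\pi(j)}^\circ\|^2,$$

*where $\pi$ ranges over bijections between their terms.*

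This distance satisfies the triangle inequality. It also controls the derived covariates: if those of $g_j$ and $h_k$ have correlation $\varrho$, then (1) gives $\|g_j^\circ-h_k^\circ\|^2\ge(1-\varrho^2)\|g_j^\circ\|^2$.

### 2.3 Observations

The inputs form the stationary series

$$X_{t+1}=\rho X_t+\sqrt{1-\rho^2}\,Z_t,\qquad \rho=e^{-\Delta},\quad 0<\Delta\le1, \tag{3}$$

with independent innovations $Z_t\sim N(0,\Sigma)$. Given the inputs, the responses $Y_t\in[-1,1]$ are independent, and $Y_t$ is drawn from a fixed conditional law at $X_t$. The regression function $F(x)=\mathbb E[Y_t\mid X_t=x]$ is arbitrary. The learner knows $\Sigma$ and $\rho$.

### 2.4 Main result

**Theorem 2.2.** *In the setting of Sec. 2.3, let $1\le K\le1/\Delta$ and $0<\varepsilon<1$. There is an algorithm whose running time and trajectory length are polynomial in $p,\kappa,1/\Delta,1/\varepsilon$, and which returns a model $h\in\mathcal S_K$ such that, with probability at least $0.9$,*

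$$\|h-g\|+d(g,h)\le C\kappa\,\|F-g\|+\varepsilon\qquad\text{for every }g\in\mathcal S_K. \tag{4}$$

*The constant $C$ and the degree of the polynomial are absolute.*

In particular, $\|F-h\|\le(C\kappa+1)\inf_{g\in\mathcal S_K}\|F-g\|+\varepsilon$. Moreover, the components of $h$ are close to those of every model in $\mathcal S_K$ that fits well. The proof is in Appendix A.

**Corollary 2.3.** *Take $K=\lfloor1/\Delta\rfloor$. On the same event, every model $g$, with arbitrary square-integrable transfer functions, satisfies*

$$\|h-g\|+d(g,h)\le C'\kappa\Big(\|F-g\|+\sqrt{\mathbb E\,(g(X_1)-g(X_0))^2}\Big)+\varepsilon .$$

*Proof.* The truncation $g'=\sum_{l\le K}g^{(l)}$ lies in $\mathcal S_K$, and $d(g,g')\le\sqrt\kappa\|g-g'\|$ by (2). Also, $\mathbb E(g(X_1)-g(X_0))^2=2\sum_l(1-\rho^l)\|g^{(l)}\|^2\ge\|g-g'\|^2$. Apply (4) to $g'$. □

### 2.5 Practical considerations

**Scaling.** Rescaling individual inputs preserves the model class. One may therefore take $\kappa$ to be the condition number of the input correlation matrix.

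**Sampling frequency.** The requirement $\Delta\le1/K$ involves neither $p$ nor the number of components.

**Black boxes.** If a predictor $F:\mathbb R^p\to[-1,1]$ can be evaluated, we can simulate (3) with $\Delta=1/K$. The algorithm then converts it into a model satisfying (4), in time polynomial in $p,\kappa,K,1/\varepsilon$.

## 3 LEARNING ALGORITHM

### 3.1 Fitting problem

We first transform the regression problem into a clustering problem. Define

$$T(l)=\Delta\sum_{m\ge1}\rho^{ml}=\frac{\Delta}{e^{\Delta l}-1},\qquad D\phi=\nabla\,T(N)^{1/2}\phi^\circ .$$

The operator $D$ is a sampled version of the Gaussian Riesz transform. We have $lT(l)\le1$ for all $l\ge1$, and $lT(l)\ge1/2$ for $l\le K$. By (1),

$$\|D\phi\|\le\|\phi^\circ\|,\qquad\text{and}\qquad\|\phi^\circ\|^2\le2\kappa\|D\phi\|^2\ \text{ if }\deg\phi\le K. \tag{5}$$

Write $DF=(a_1,\dots,a_p)$. For $g\in\mathcal S_K$, we now rescale the weights so that $|v_j|_\Sigma=1$. Then

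$$Dg_j=\frac{v_j}{|v_j|}\,\phi_j,\qquad \phi_j\in\operatorname{span}\{H_1(v_j),\dots,H_{K-1}(v_j)\}. \tag{6}$$

So, up to a total squared error $\|F-g\|^2$, the functions $a_i$ with $i\in S_j$ lie on the ray through $\phi_j$.

Clustering these functions is not enough. An error $\alpha$ in a direction changes a term of degree $l$ by about $\alpha\sqrt l$, so we must refine the directions at every scale of degree. The refined directions then have overlapping supports, and must be rounded.

### 3.2 Learning algorithm

Let $\delta=c\,\varepsilon^2/(p\kappa^2)$ for a small absolute $c$. Every expectation below is estimated to accuracy $(\delta\Delta/(p\kappa))^{C_0}$ for a large absolute $C_0$. Appendix B shows how to do this from pairs of observations. Let $b$ be the estimate of the linear coefficient $\Sigma^{-1}\mathbb E[XY]$. Steps 1–3 are run separately for each group $I$.

**Step 1: Clustering.** Put $\theta=1/(13\sqrt\kappa)$ and $m_i=\|a_i\|^2$, with estimate $\hat m_i$. Discard the inputs with $\hat m_i<\delta$. For the remaining pairs, estimate the distance between $a_i/\|a_i\|$ and $a_k/\|a_k\|$, with error at most $\theta$. Call the pair *linked* if the estimate is at most $5\theta$, and *conflicting* if it lies in $(5\theta,13\theta]$.

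Remove a vertex cover of the conflicts whose $\hat m$-weight is at most twice the minimum (Bar-Yehuda and Even, 1981). Being linked is now transitive, because two consecutive links give an estimated distance of at most $13\theta$. Eliminating intermediate distances in this way follows Charikar and Hu (2021). For each equivalence class $C_c$, define

$$\Psi_c=\sum_{i\in C_c}q_ia_i,\qquad q_i=\Big(\hat m_i\Big/\sum_{k\in C_c}\hat m_k\Big)^{1/2}.$$

**Step 2: Refining directions.** This step uses the coordinates $\xi=\Sigma^{-1/2}X$. For a unit vector $u$, let $\nabla_\perp$ and $N_\perp$ be the gradient and the degree operator in the variables orthogonal to $u$. For $\Psi=\Psi_c$, put

$$\mathcal T=\{2^i\Delta:i\ge0,\ 2^i\Delta<2\},\qquad \omega(x)=e^{-x}-e^{-2x},\qquad \Psi^t=\omega(tN)\Psi .$$

For each $t\in\mathcal T$, start from a leading eigenvector $u$ of $\mathbb E[\nabla\Psi^t(\nabla\Psi^t)^T]$. Then, for $s=t,2t,\dots$ in $\mathcal T$, update

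$$\Theta=e^{-sN_\perp}\Psi^t,\qquad \hat y=e^{s}\,\frac{\mathbb E[\partial_u\Theta\;\nabla_\perp\Theta]}{\|\partial_u\Theta\|^2},\qquad u\leftarrow\frac{u+\hat y}{|u+\hat y|}. \tag{7}$$

Skip an update if its estimated denominator is not positive. Smoothing increasingly across the current direction is an idea of Hristache et al. (2001).

This gives one candidate for each $t$. Select the one maximizing $\|e^{-s_*N_\perp}\Psi\|^2$, where $s_*=\max\mathcal T\ge1$. Return $u_c=\pm\sqrt\kappa\,\Sigma^{-1/2}u$, with the sign that makes its positive part at least as long as its negative part. Note that $|u_c|\ge1$. Also return the function

$$L_c(s)=\sum_{t\in\mathcal T}\hat m_{ct}\min(1,s/t),$$

where $\hat m_{ct}\ge0$ estimates $\|\Psi^t\|^2$. It measures the cost of moving $u_c$ by a squared distance $s$.

**Step 3: Restoring the constraints.** Consider the problem

$$\text{(P):}\quad\min\ \sum_{c\text{ matched to }k}L_c(|z_k-u_c|^2)+\sum_{c\text{ unmatched}}L_c(\infty)+\Big|\,b|_I-\sum_k\beta_kz_k\Big|^2 .$$

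The variables are at most $r_I$ nonzero vectors $z_k\ge0$ with disjoint supports in $I$, real numbers $\beta_k$, and a partial matching between vectors and classes. Proposition A.3 gives a constant-factor rounding procedure, which starts from a convex relaxation of the support constraints.

**Step 4: Transfer functions.** Collect the vectors from all groups and put $w_k=z_k/|z_k|_\Sigma$. The functions $DH_l(w_k)$, $2\le l\le K$, are orthogonal. By (1) and integration by parts, the projection of $DF$ onto their span has coefficients

$$c_{kl}=\frac{\mathbb E\big[Y\,(w_k^T\Sigma^{-1}X-\partial_{w_k})H_{l-1}(w_k)\big]}{\sqrt l\,|w_k|^2}.$$

With expectations replaced by estimates, the output is

$$h=\mathbb EY+\sum_k\Big(\beta_kz_k^Tx+\sum_{l=2}^Kc_{kl}H_l(w_k)\Big). \tag{8}$$

It lies in $\mathcal S_K$ once the weights are normalized to sum to one.

> **Algorithm 1.** Learning a structured additive model
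>
> 1. In each group, cluster the functions $a_i$ and form the $\Psi_c$.
> 2. For each class, compute $u_c$ by (7) and estimate $L_c$.
> 3. In each group, solve (P) approximately.
> 4. Return (8).

## 4 LOWER BOUNDS

The next theorem concerns the roles of $\kappa$ and of the autocorrelation. All three parts use a single group, with budget $r$. The proofs are in Sec. A.3.

**Theorem 4.1.**

*(a) Let $p=r=2$. For every $\kappa\ge1$ there are $\Sigma$, $F:\mathbb R^2\to[-1,1]$ and $g,g'\in\mathcal S_2$ such that every model $h$ satisfies*

$$\max\{d(g,h),d(g',h)\}\ge\tfrac{\kappa}{8}\max\{\|F-g\|,\|F-g'\|\}>0 .$$

*(b) Fix $0<c<1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm with the resources and success probability of Theorem 2.2 returns $h\in\mathcal S_2$ with*

$$\|F-h\|\le O(\kappa^{1/2-c})\inf_{g\in\mathcal S_2}\|F-g\|+\varepsilon,$$

*even for $r=2$ and $\Delta=1/2$.*

*(c) Let $\Sigma=\mathrm{Id}$, $r=1$ and $p$ be even. There is a family of regression functions, each within $p/\sqrt K$ of $\mathcal S_K$ for every $K$, with the following property. Learning it to error $1/4$ by statistical queries to the law of a single observation requires $2^{\Omega(p)}$ queries or tolerance $2^{-\Omega(p)}$.*

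By (a), the factor in (4) is optimal up to a constant. By (b), redundancy among the inputs is a computational obstacle even if only the fit matters. Part (c) adapts a standard argument (see Song et al., 2017) to non-negative weights. Theorem 2.2 learns the same family to error $1/4$ in polynomial time, from a trajectory with $\Delta$ of order $p^{-2}$.

## 5 CONCLUSION

For Gaussian AR(1) inputs with known parameters and a bounded response, structured additive models of degree up to $1/\Delta$ can be learned in polynomial time, under misspecification and with all constraints enforced. The nonlinear components are recovered with the optimal dependence on the condition number. For prediction alone, the best polynomial-time exponent of $\kappa$ lies between $1/2$ and $1$ unless $\mathrm{NP}=\mathrm{RP}$, and we have not determined it. We have not optimized the constants or the running time. Non-Gaussian inputs and inputs with different autocorrelations remain open.

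## APPENDIX A: PROOF OF THEOREM 2.2

We work on the event that all estimates are accurate, which does not depend on $g$. Fix $g\in\mathcal S_K$, with $\phi_j$ as in (6). Put

$$e=DF-Dg,\qquad \epsilon_i^2=\|e_i\|^2+\delta,\qquad \eta_I^2=\sum_{i\in I}\epsilon_i^2+\big|(b-\mathbb E\nabla g)|_I\big|^2 .$$

By (1) and (5), $\sum_I\eta_I^2\lesssim\eta^2:=\|F-g\|^2+p\delta$.

For a centered function $\psi$, define

$$\ell_\psi(s)=\sum_l\|\psi^{(l)}\|^2\min(1,ls).$$

The functions $\ell_\psi$ and $L_c$ are concave, nondecreasing and zero at zero. Any such function $L$ satisfies

$$L(\lambda s)\le\lambda L(s)\quad(\lambda\ge1),\qquad L(|x+y|^2)\le2L(|x|^2)+2L(|y|^2). \tag{9}$$

### A.1 Preliminary results

Fix a group $I$. Step 1 may misplace inputs of total weight $\kappa\eta_I^2$. The point of the first result is that the noise in the useful $\Psi_c$ is nevertheless only of order $\eta_I^2$.

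**Proposition A.1.** *There is a partial matching between the classes $c$ and the terms $j$ with $S_j\subseteq I$, such that:*

*(i) For each matched pair there is a multiple $\psi_c$ of $\phi_j$ with $\|\psi_c\|\asymp\|\phi_j\|$, and $\sum_{c\text{ matched}}\|\Psi_c-\psi_c\|^2\lesssim\eta_I^2$.*

*(ii) $\sum_{c\text{ unmatched}}\|\Psi_c\|^2+\sum_{j\text{ unmatched}}\|\phi_j\|^2\lesssim\kappa\eta_I^2$.*

*Proof.* Write $m(A)=\sum_{i\in A}m_i$. Call $i$ *good* if $\epsilon_i\le\theta\|a_i\|$, and *bad* otherwise. Bad inputs have total weight at most $\eta_I^2/\theta^2$. Discarded inputs are bad, and the others have $m_i/2\le\hat m_i\le2m_i$.

A good input lies in some $S_j$ with $\phi_j\ne0$, and $a_i/\|a_i\|$ is within $2\theta$ of $\bar\phi_j=\phi_j/\|\phi_j\|$. By (2), $\|\bar\phi_j-\bar\phi_k\|\ge\sqrt{2/\kappa}>18\theta$ for $j\ne k$. So good inputs from the same support are linked, while good inputs from different supports have estimated distance above $13\theta$. The bad inputs therefore cover all conflicts. Calling an input *lost* if it is bad or removed, we obtain

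$$m(\text{lost})\lesssim\eta_I^2/\theta^2\asymp\kappa\eta_I^2 .$$

Let $G_j$ be the inputs of $S_j$ that are not lost. A nonempty $G_j$ lies in one class $C_c$, whose other members are all lost. Match $c$ with $j$ if

$$m(G_j)\ge m\big((S_j\cup C_c)\setminus G_j\big)+\sum_{i\in S_j}\epsilon_i^2. \tag{10}$$

The right sides of (10) sum to $O(\kappa\eta_I^2)$, since each lost input occurs at most twice. Part (ii) follows from

$$\|\Psi_c\|^2\le m(C_c),\qquad \|\phi_j\|^2\le2m(S_j)+2\sum_{i\in S_j}\epsilon_i^2 .$$

These bounds also cover the classes and supports consisting entirely of lost inputs.

For a matched pair, (10) and the definition of good inputs give $m(C_c)\asymp m(G_j)\asymp\|\phi_j\|^2$. Every $i\in C_c$ is linked to a member of $G_j$, so $a_i/\|a_i\|$ is within $8\theta$ of $\bar\phi_j$. Hence $\langle a_i,\bar\phi_j\rangle\ge0.8\|a_i\|$, and the projection $\psi_c$ of $\Psi_c$ onto $\mathbb R\phi_j$ has $\|\psi_c\|^2\asymp m(C_c)$.

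The distance from $a_i$ to $\mathbb R\phi_j$ is at most $\epsilon_i$ for $i\in G_j$, and at most $8\theta\|a_i\|$ for the other $i\in C_c$. Since $\sum q_i^2=1$, Cauchy–Schwarz gives

$$\sum_{c\text{ matched}}\|\Psi_c-\psi_c\|^2\le\eta_I^2+64\theta^2m(\text{lost})\lesssim\eta_I^2. \qquad\square$$

The second result shows that Step 2 loses no factor depending on the degree.

**Proposition A.2.** *Let $v\ge0$, $|v|_\Sigma=1$, and $\psi\in\operatorname{span}\{H_1(v),\dots,H_K(v)\}$. Put $n^2=\|\Psi_c-\psi\|^2+\delta$. Then*

$$\ell_\psi(|u_c-\sqrt\kappa\,v|^2)\lesssim\kappa n^2,\qquad L_c\lesssim\ell_\psi+n^2,\qquad \ell_\psi\lesssim L_c+n^2 .$$

*Proof.* Write $\Psi=\Psi_c=\psi+E$. The bands $B_t=\{l:1\le lt<2\}$, $t\in\mathcal T$, are disjoint and cover $1,\dots,K$. On $B_t$ we have $\omega(lt)\gtrsim1$. Since $\omega(x)\le xe^{-x}$,

$$\sum_{t\in\mathcal T}\Big(1+lt+\frac1{lt}\Big)\omega(lt)^2\lesssim1\qquad(l\ge1). \tag{11}$$

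Using $\min(1,s/t)\le(1+1/(lt))\min(1,ls)$ for the upper bound and the bands for the lower bound, we get $\sum_t\|\psi^t\|^2\min(1,s/t)\asymp\ell_\psi(s)$. Also $\sum_t\|E^t\|^2\lesssim n^2$. This proves the last two assertions.

For the first, use the coordinates $\xi$, in which $\psi$ has the unit direction $\nu=\Sigma^{1/2}v$. Let $\alpha$ be the angle between the lines through $u$ and $\nu$. Put

$$W_t=\sum_{l\in B_t}\|\psi^{(l)}\|^2,\qquad n_t^2=\frac{\delta}{|\mathcal T|}+\sum_l(1+lt)\,\omega(lt)^2\|E^{(l)}\|^2 .$$

By (11), $\sum_tn_t^2\lesssim n^2$. Moreover,

$$\|\nabla\psi^t\|^2\gtrsim W_t/t,\qquad\|E^t\|\le n_t,\qquad\|\nabla E^t\|^2\le n_t^2/t .$$

Call $t$ *clean* if $\zeta:=n_t/\sqrt{W_t}$ is below a small absolute constant. We claim that the candidate from a clean $t$ has $\sin^2\alpha\lesssim\zeta^2t$.

*Initialization.* Up to estimation error, the leading eigenvector minimizes $\|\nabla_\perp\Psi^t\|$. At $u=\nu$ this quantity is at most $n_t/\sqrt t$. Hence $\sin\alpha\,\|\nabla\psi^t\|\lesssim n_t/\sqrt t$, so $\sin\alpha\lesssim\zeta$. In particular, $\tan^2\alpha\le t/s$ holds at $s=t$.

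*Induction.* Suppose $\tan^2\alpha\le t/s$ before the update at $s$. Then $\nu$ is a multiple of $u+y$, with $y\perp u$ and $|y|^2\le t/s$. Let

$$A=uu^T+e^{-s}(\mathrm{Id}-uu^T). \tag{12}$$

By Mehler's formula, $e^{-sN_\perp}$ sends the normalized Hermite polynomial of degree $l$ along $\nu$ to $|A\nu|^l$ times the one along $A\nu/|A\nu|$. By convexity of the exponential,

$$|A\nu|^2=\cos^2\alpha+e^{-2s}\sin^2\alpha\ge e^{-2s\sin^2\alpha}\ge e^{-2t}.$$

So $|A\nu|^{2l}\ge e^{-4}$ on $B_t$.

Write $\Theta=\Theta_0+\Theta_1$, where $\Theta_0$ comes from $\psi$ and $\Theta_1$ from $E$. The function $\Theta_0$ is a ridge function along $u+e^{-s}y$. Therefore

$$\nabla_\perp\Theta_0=e^{-s}y\,\partial_u\Theta_0,\qquad\|\partial_u\Theta_0\|^2\ge\tfrac12\|\nabla\Theta_0\|^2\gtrsim W_t/t .$$

For the noise,

$$\|\partial_u\Theta_1\|^2\le n_t^2/t,\qquad\|\nabla_\perp\Theta_1\|^2=\langle E^t,N_\perp e^{-2sN_\perp}E^t\rangle\le n_t^2/s .$$

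Thus $\|\partial_u\Theta\|^2\gtrsim W_t/t$. Since $s<2$, Cauchy–Schwarz in (7) gives

$$|\hat y-y|\le e^s\,\frac{\|\nabla_\perp\Theta_1-e^{-s}y\,\partial_u\Theta_1\|}{\|\partial_u\Theta\|}\lesssim\zeta\sqrt{t/s}.$$

A clean band has $\delta/|\mathcal T|\le W_t\lesssim1$, because $\|\Psi\|\le1$. The denominator and $\zeta\sqrt{t/s}$ are therefore bounded below by fixed powers of $\delta\Delta$, and estimation errors only change the constant.

The new angle has sine at most $|\hat y-y|$. Since $\zeta$ is small, the induction hypothesis holds at $2s$. The last update has $s\ge1$, which proves the claim.

*Selection.* The candidate with the smallest angle satisfies the claim for all clean $t$ at once. The other bands have $W_t\lesssim n_t^2$. For this candidate,

$$\ell_\psi(\sin^2\alpha)\le\sum_tW_t\min(1,2\sin^2\alpha/t)\lesssim\sum_tn_t^2\lesssim n^2 .$$

Let $P_u$ denote conditional expectation given $u^T\xi$, which is the projection onto the kernel of $N_\perp$. For every $u$,

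$$\|\Psi\|^2-\|e^{-s_*N_\perp}\Psi\|^2\asymp\|\Psi-P_u\Psi\|^2,\qquad\|\psi-P_u\psi\|^2=\sum_l(1-\cos^{2l}\alpha)\|\psi^{(l)}\|^2\asymp\ell_\psi(\sin^2\alpha).$$

As $\|E\|\le n$, the selected candidate also has $\ell_\psi(\sin^2\alpha)\lesssim n^2$.

*Sign.* Put $u'=u_c/\sqrt\kappa$. Since $\Sigma\succeq\mathrm{Id}$, one of $|u'-v|$ and $|u'+v|$ is at most $\sqrt2\sin\alpha$. Since $v\ge0$, the positive part of $u'$ has norm at most $|u'+v|$. The sign rule then gives $|u'|\le\sqrt2|u'+v|$, and so $|u'-v|\le4|u'+v|$. In both cases $|u_c-\sqrt\kappa v|^2\lesssim\kappa\sin^2\alpha$, and (9) completes the proof. □

The third result supplies Step 3.

**Proposition A.3.** *One can compute in polynomial time a feasible point of (P) with the following property. If some feasible point $(z_j^*,\beta_j^*)$ has cost $E_0$ and satisfies $1\le|z_j^*|\le\sqrt\kappa$, then the computed point has cost $O(E)$, where $E=E_0+|I|\delta$.*

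*Proof.* Write $b$ for $b|_I$, and call $(z_j^*,\beta_j^*)$ the *reference*. Replacing $\beta_j^*$ by $b^Tz_j^*/|z_j^*|^2$ does not increase its cost. Since $|b|\le2$, we may assume $|\beta_j^*|\le2$. Put $b^*=\sum_j\beta_j^*z_j^*$. Each $L_c$ is the minimum of $|\mathcal T|+1$ affine functions with non-negative slopes, and $L_c(\infty)\le8L_c(1/4)$.

*Stage 1: disjoint supports.* The function $J_c(A)=L_c(|u_c-u_c|_A|^2)$, for $A\subseteq I$, is non-negative and submodular, because $L_c$ is concave. Its Lovász extension is therefore convex (Lovász, 1983). Solve, to additive error $\delta$, the convex program

$$\min\ \sum_c\int_0^1J_c(\{i:d_{ci}>\tau\})\,d\tau\qquad\text{subject to }d_{ci}\ge0,\quad\sum_cd_{ci}\le1 .$$

The indicators of the reference supports show that its value is at most $E_0$. For $\tau\in[1/2,1)$, the sets $A_c=\{i:d_{ci}>\tau\}$ are disjoint. The best such threshold gives $\sum_cJ_c(A_c)\lesssim E$. This is the standard half-threshold rounding for submodular costs (Iwata and Nagano, 2009).

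*Stage 2: non-negativity and linear terms.* For each $c$, minimize

$$L_c(|w-u_c|^2)+\sum_{i\in\operatorname{supp}w}(b_i-\beta w_i)^2 \tag{13}$$

over $w\ge0$ supported in $A_c$, and over $\beta$ in a grid of $[-2,2]$ with mesh $\sqrt{\delta/\kappa}$. For fixed $\beta$ and a fixed affine piece of $L_c$, this separates into elementary one-dimensional problems. Call the minimizer $(w_c,\beta_c)$.

If the reference matches $c$ with $j$, compare with $w=z_j^*|_{A_c}$ and the grid point nearest to $\beta_j^*$. Here $|w-u_c|^2\le|z_j^*-u_c|^2+|u_c-u_c|_{A_c}|^2$. Otherwise compare with $w=0$. It follows that the minima in (13) sum to $O(E)$.

Turn every unused input $i$ into a further term, with the $i$th coordinate vector as weight, coefficient $b_i$, and $L\equiv0$. Then $b'=\sum_c\beta_cw_c$ satisfies $|b'-b|^2+|b'-b^*|^2\lesssim E$.

*Stage 3: the budget.* A *plan* keeps at most $r_I$ terms, and pays $L_c(\infty)$ for each other term. Let $y_+$ be the sum of $\beta_cw_c$ over the terms that are not kept and have $\beta_c>0$. The plan has two options:

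- Drop $y_+$, paying $|y_+|^2$.
- Choose a kept *host* $c$ with $\beta_c>0$, and add $y_+/\beta_c$ to $w_c$, paying $L_c(|y_+|^2/\beta_c^2)$.

The second option preserves the linear part. Terms with negative coefficients are treated in the same way, with a host of negative coefficient.

By (9), a plan produces a feasible point of (P) with cost $O(E+\text{payment})$. Any zero vector can be deleted at a constant-factor loss, since $|u_c|\ge1$. The cheapest plan can be found in polynomial time. Indeed, once the hosts and their affine pieces are enumerated, the payment is additive over the terms not kept, and sorting minimizes it.

It remains to exhibit a plan that pays $O(E)$. If the reference matches $c$ with $j$, put $s_c=|w_c-z_j^*|^2$. By (9), $\sum_cL_c(s_c)\lesssim E$. Call such a term *anchored* to $j$ if $s_c\le1/4$. Keep all anchored terms. The others have $\sum_cL_c(\infty)\lesssim E$. We now handle the positive coefficients; the negative ones are symmetric.

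*First case: some $j$ with $\beta_j^*>0$ has no anchored term.* Then its place in the budget is free. If there is an unanchored term with $\beta_c>0$, keep one as host, paying at most $L_c(\infty)$. The two signs use different free places.

*Second case: every such $j$ has an anchored term $c$.* Let $U=\operatorname{supp}y_+$. It is disjoint from $\operatorname{supp}w_c$, so $|z_j^*|_U|^2\le s_c$. On $U$ we have $0<b_i'\le|b_i'-b_i^*|+\max(b_i^*,0)$. Hence

$$|y_+|^2\lesssim E+\sum_{j:\beta_j^*>0}(\beta_j^*)^2s_c. \tag{14}$$

Suppose $\beta_c<\beta_j^*/2$, and let $z=z_j^*|_{\operatorname{supp}w_c}$. Then $|z|^2\ge3/4$ and $|w_c-z|\le1/2$, so $0\le w_c^Tz\le1.6|z|^2$. Consequently,

$$(b^*-b')^Tz=\beta_j^*|z|^2-\beta_cw_c^Tz\ge0.2\,\beta_j^*|z|^2 .$$

Thus $\beta_j^*\le6\,|(b^*-b')|_{\operatorname{supp}z_j^*}|$, and these $j$ contribute $O(E)$ to (14).

Let $\mathcal H$ be the set of anchored terms with $\beta_c\ge\beta_j^*/2>0$, and put $M=\sum_{c\in\mathcal H}\beta_c^2s_c$. We have shown that $|y_+|^2\lesssim E+M$. If $M\le E$, drop $y_+$. Otherwise $|y_+|^2\lesssim M$, and concavity gives

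$$\min_{c\in\mathcal H}L_c(M/\beta_c^2)\le\sum_{c\in\mathcal H}\frac{\beta_c^2s_c}{M}L_c(M/\beta_c^2)\le\sum_{c\in\mathcal H}L_c(s_c)\lesssim E .$$

The minimizing $c$ is a host with payment $O(E)$. □

### A.2 Proof of Theorem 2.2

In each group, take $z_j^*=\sqrt\kappa\,v_j$, which satisfies $1\le|z_j^*|\le\sqrt\kappa$. Take the matching of Proposition A.1, and define $\beta_j^*$ by $\mathbb E\nabla g_j=\beta_j^*z_j^*$. Apply Proposition A.2 with $\psi=\psi_c$ to the matched classes, and with $\psi=0$ to the others. It shows that this point of (P) has cost $O(\kappa\eta_I^2)$. By Proposition A.3, so does the output of Step 3.

Pair a term $j$ of $g$ with an output vector $z_k$ when both are matched to the same class $c$, and put $s_j=|z_k-z_j^*|^2$. Since $\ell_{\phi_j}\asymp\ell_{\psi_c}$, Propositions A.1 and A.2 and (9) give, after summing over the groups,

$$\sum_{j\text{ paired}}\ell_{\phi_j}(s_j)+\sum_{j\text{ unpaired}}\|\phi_j\|^2+\Big|\sum_k\beta_kz_k-\mathbb E\nabla g\Big|^2\lesssim\kappa\eta^2. \tag{15}$$

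Consider a pair $(j,k)$, and recall that $w_k=z_k/|z_k|_\Sigma$. In any norm, the normalizations of $x$ and $y$ differ by at most twice the norm of $x-y$ divided by that of $y$. Since $|z_j^*|_\Sigma=\sqrt\kappa$ and $|z_j^*|\ge1$,

$$|w_k-v_j|_\Sigma^2\le4s_j,\qquad\Big|\frac{w_k}{|w_k|}-\frac{v_j}{|v_j|}\Big|^2\le4\min(1,s_j).$$

By (1), it follows that $\|H_l(w_k)-H_l(v_j)\|^2\le4\min(1,ls_j)$.

Let $\phi_j'$ have the same Hermite coefficients as $\phi_j$, but along $w_k$. There is $\chi_k\in\operatorname{span}\{H_2(w_k),\dots,H_K(w_k)\}$ with $D\chi_k=(w_k/|w_k|)\phi_j'$. The bounds above give

$$\|D(g_j-\chi_k)\|^2\lesssim\ell_{\phi_j}(s_j).$$

Put $\chi_k=0$ for unpaired $k$, and pair all remaining terms of $g$ and $h$ with zero terms. By (15),

$$\sum_{(j,k)}\|D(g_j-\chi_k)\|^2\lesssim\kappa\eta^2. \tag{16}$$

By (C3), each coordinate is nonzero in at most two of the vectors in (16). Hence $\|Dg-\sum_kD\chi_k\|^2\lesssim\kappa\eta^2$, and the same holds with $DF$ in place of $Dg$.

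Up to estimation error, $Dh$ is the projection of $DF$ onto a space containing $\sum_kD\chi_k$. Using (C3) again,

$$\sum_k\|D(h_k-\chi_k)\|^2=\Big\|Dh-\sum_kD\chi_k\Big\|^2\lesssim\kappa\eta^2 .$$

Together with (16), this gives

$$\|D(g-h)\|^2+\sum_{(j,k)}\|D(g_j-h_k)\|^2\lesssim\kappa\eta^2 .$$

By (5), $\|g^\circ-h^\circ\|^2+d(g,h)^2\lesssim\kappa^2\eta^2$. The linear parts of $g$ and $h$ differ by $O(\kappa\eta)$ in $L^2$, by (15) and $\Sigma\preceq\kappa\,\mathrm{Id}$. Their means differ by $O(\eta)$. Since $\kappa\eta\le\kappa\|F-g\|+\sqrt c\,\varepsilon$, we obtain (4). All steps take polynomial time, and Appendix B bounds the number of observations. □

### A.3 Proof of Theorem 4.1

**(a)** Let $\Sigma$ have eigenvalue $\kappa$ along $(1,1)$ and eigenvalue $1$ along $(1,-1)$. Put

$$g=\lambda(x_1^2+x_2^2),\qquad g'=\lambda+\lambda(x_1+x_2)^2/2,\qquad F=\min(g,1).$$

Then $\|g-g'\|=\sqrt2\lambda$, and $\|F-g\|\le\sqrt2\lambda$ for small $\lambda>0$. One term of $g$ must be matched with zero, so $d(g,g')\ge\sqrt2\lambda(\kappa+1)/2$. The triangle inequality gives the claim.

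**(b)** It is NP-complete to decide whether a directed graph has arc-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ (Fortune et al., 1980). We may assume that the terminals are distinct, that no arc enters $s_1$ or $s_2$, that $t_j$ is reachable from $s_j$, and that no vertex is isolated.

Let the graph have $p$ arcs and incidence matrix $B$, so that $Bw$ is the net inflow of the arc weights $w$. Put

$$X=MB^Tz+\zeta,\qquad M=\lceil p^{2/c}\rceil,$$

with independent standard Gaussian vectors $z$ and $\zeta$. We can take $\kappa=1+2pM^2$. Let $\pi_j$ be the indicator of any path from $s_j$ to $t_j$. The vector $d_j=B\pi_j$ equals $1$ at $t_j$, $-1$ at $s_j$, and zero elsewhere. Define

$$F_0=M^{-2}\sum_{j=1}^2(\pi_j^TX)^2,\qquad Y=F=\min(F_0/M,1),\qquad\varepsilon=M^{-2}.$$

The trajectory can be simulated, and Gaussian tail bounds give $\|MF-F_0\|\lesssim1/M$.

Suppose that disjoint paths exist. Substituting them for the $\pi_j$ gives a model within $O(\sqrt p/M)$ of $F_0$. The supposed algorithm therefore returns $h\in\mathcal S_2$ with

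$$\gamma:=\|F_0-Mh\|=O\big(\kappa^{1/2-c}\sqrt p/M\big)=O(p^{-3}).$$

We show that the supports of $h$ then contain disjoint paths, for large $p$. Comparing the quadratic forms in $z$ gives

$$\Big\|\sum_jd_jd_j^T-\sum_{k=1}^2\pm\,y_ky_k^T\Big\|_{\mathrm{Frob}}\le\gamma,$$

where $y_k=Bw_k$ and the $w_k\ge0$ are rescaled weight vectors of $h$. The first matrix is twice the projection onto $\operatorname{span}(d_1,d_2)$, so both signs are positive. It follows that $y_k=\sum_jO_{kj}d_j+y_k'$, with $y_k'$ orthogonal to that span, $|y_k'|\le\sqrt\gamma$, and $O^TO$ within $\gamma$ of the identity.

Since no arc enters $s_j$, the entry of $y_k$ at $s_j$ is non-positive. Hence $O_{kj}\ge-\sqrt\gamma$. So $O$ is close to an orthogonal $2\times2$ matrix with nearly non-negative entries, and therefore to a permutation matrix. After relabeling, $|y_j-d_j|\lesssim\sqrt\gamma$.

Let $R$ be the set of vertices reachable from $s_j$ through $\operatorname{supp}w_j$. No arc of this support leaves $R$, so the entries of $y_j$ have a non-negative sum over $R$. If $t_j\notin R$, those of $d_j$ sum to $-1$. This forces $|y_j-d_j|\ge(2p)^{-1/2}$, a contradiction. Thus the two disjoint supports contain the required paths. They can be checked directly, which gives $\mathrm{NP}=\mathrm{RP}$.

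**(c)** Let $v$ range over the Euclidean-normalized indicators of the subsets of size $p/2$. Let $Y\in\{-1,1\}$ have conditional mean $F_v(x)=\sin(p\,v^Tx)$. Since $\|\nabla F_v\|\le p$, (1) shows that $F_v$ is within $p/\sqrt K$ of $\mathcal S_K$.

We have $\langle F_v,F_w\rangle=e^{-p^2}\sinh(p^2v^Tw)$, which lies in $[0,e^{-2p}]$ for $v\ne w$. So the Gram matrix has norm at most $1$, and distinct $F_v$ are more than $1/2$ apart.

A query bounded by $1$ has the form $q_0(x)+yq_1(x)$ with $\|q_1\|\le1$. At tolerance $\tau$, the answer $\mathbb Eq_0$ is valid for all but at most $\tau^{-2}$ of the $v$. An output based on these answers is within $1/4$ of at most one $F_v$. With $Q$ queries, the success probability for uniformly random $v$ is therefore at most $(Q\tau^{-2}+1)/\binom{p}{p/2}$. □

## APPENDIX B: DERIVATION OF THE ESTIMATORS

The quantities $\mathbb EY$, $\Sigma^{-1}\mathbb E[XY]$ and $c_{kl}$ are expectations over one observation, with polynomially bounded variance. For $c_{kl}$, note that $w^T\Sigma^{-1}X-\partial_w$ is the adjoint of $\partial_w$. By (1), it maps $H_{l-1}(w)$ to a function of norm at most $\sqrt l\,|w|$, so the variance is at most $|w|^{-2}\le\kappa$.

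For the other quantities, use the coordinates $\xi$. For a symmetric contraction $B$, define

$$\Gamma(B)\phi(\xi)=\mathbb E_Z\,\phi\big(B\xi+(\mathrm{Id}-B^2)^{1/2}Z\big),\qquad Z\sim N(0,\mathrm{Id}).$$

Then $e^{-tN}=\Gamma(e^{-t}\mathrm{Id})$, $e^{-sN_\perp}=\Gamma(A)$ with $A$ as in (12), and $\partial_w\Gamma(B)=\Gamma(B)\partial_{Bw}$. Moving the derivatives inward, every inner product needed in Steps 1 and 2 takes the form

$$\big\langle UF^\circ,\ \Gamma(A^2)\,\Omega\,T(N+o)\,U'F^\circ\big\rangle,$$

understood degree by degree. Here $U$ and $U'$ are products of $o\in\{1,2\}$ derivatives along vectors of length at most one, $s\in\mathcal T\cup\{0\}$, and $\Omega$ is $1$, $\omega(tN)^2$ or $\omega(t(N+1))^2$.

Expand $T$ and $\omega^2$ into exponentials. The result is a sum over $m\ge1$ of at most three terms, with coefficients $O(\Delta\rho^m)$, of the form

$$J(B)=\langle UF^\circ,\Gamma(B)U'F^\circ\rangle,\qquad B=\rho^nA^2,\quad m\le n\le m+8/\Delta,$$

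where $n$ is an integer. By (1), $|J(B)|\lesssim\Delta^{-2}$. The sum can thus be truncated after polynomially many terms. Replacing $F^\circ$ by $F$ has no effect if $o=2$. If $o=1$, it adds a product of two linear coefficients, which we have already estimated.

Let $p_B$ be the density of a pair $(\xi,\xi')$ of standard Gaussian vectors with cross-covariance $B$. Integration by parts gives

$$\langle UF,\Gamma(B)U'F\rangle=\mathbb E_{p_B}[F(\xi)F(\xi')\,Q],\qquad Q=\frac{U_\xi U'_{\xi'}\,p_B}{p_B}.$$

This holds for polynomial $F$, and extends to bounded $F$ by density in $L^4$. The function $Q$ is an explicit polynomial of degree at most four. Since $B$ has operator norm at most $\rho$, each fixed moment of $Q$ is polynomial in $p$ and $1/\Delta$.

The matrix $B$ has eigenvalue $\rho_1=\rho^n$ along $u$, and $\rho_2=\rho_1e^{-2s}$ on its orthogonal complement. Observations at the integer lag $n+2s/\Delta$ have cross-covariance $\rho_2\mathrm{Id}$. The two laws differ only in $(u^T\xi,u^T\xi')$, so their density ratio $\Lambda=p_B/p_{\rho_2\mathrm{Id}}$ is explicit. In sum and difference coordinates, it satisfies

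$$\Lambda\le(1-\rho_1^2)^{-1/2}e^{\lambda S^2/2},\qquad S=\frac{u^T(\xi+\xi')}{\sqrt{2(1+\rho_1)}},\qquad\lambda=\frac{\rho_1-\rho_2}{1+\rho_2}\le1-e^{-4}.$$

By conditional independence of the responses, $YY'Q\Lambda$ at this lag is an unbiased estimator. Its second moment is at most $\mathbb E_{p_B}[Q^2\Lambda]$. Under $p_B$ the variable $S$ is standard normal, and $\lambda$ is bounded away from one. Hölder's inequality therefore bounds this second moment by a polynomial in $p$ and $1/\Delta$.

Finally, use fresh observations for each estimate, and leave $k$ time steps between successive observations or pairs. The mutual information of $X_0$ and $X_k$ is $-\tfrac p2\log(1-\rho^{2k})$. By the Markov property and Pinsker's inequality, $n_0$ such draws, even with adaptively chosen lags, can be coupled with independent draws with probability $0.99$ when $k$ is a large multiple of $\Delta^{-1}\log(2pn_0)$. The algorithm needs polynomially many estimates at inverse polynomial accuracy. Chebyshev's inequality and a union bound make all of them accurate with probability at least $0.9$, using a trajectory of polynomial length. □
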